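\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\rr}{\mathsf{r}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{The zero sets compatible with circulant preconditioning, with applications to symmetrized Toeplitz structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given an integrable function $f$ with real Fourier coefficients, let $T_n[f]$ be its Toeplitz matrix and $Y_n$ the anti-identity matrix. It is known that, if $f$ is sparsely vanishing, suitable circulants $C_n$ make the eigenvalues of $|C_n|^{-1}Y_nT_n[f]$ distributed as $\pm1$. We determine how far this assumption can be weakened. If $f$ vanishes on an interval, then no sequence of circulants produces this distribution. Conversely, every measurable symmetric set that contains no interval up to a null set is the zero set of an integrable $f\ge0$ for which the Frobenius optimal preconditioner produces it. For smooth nonnegative even $f$ and real circulants there is a sharp threshold. Sparse vanishing is necessary when the Fourier coefficients are $O(e^{-|l|^\gamma})$ for some $\gamma>0$, whereas every decay $e^{-\Omega(|l|)}$ with $\Omega(l)=l^{o(1)}$ admits examples that vanish on a set of nearly full measure. If $f$ may change sign, such examples exist for every $\gamma<1$.
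\end{abstract}

\begin{keyword}
Toeplitz matrices \sep circulant preconditioners \sep sparsely vanishing functions \sep Gevrey classes
\MSC 15B05 \sep 65F08 \sep 42A16
\end{keyword}
\end{frontmatter}

\section{Introduction}

Given a $2\pi$-periodic integrable function $f$ with Fourier coefficients $a_l=a_l(f)$, let $T_n[f]=[a_{s-t}]_{s,t=0}^{n-1}$, and let $Y_n$ be the anti-identity matrix of size $n$. When the $a_l$ are real, $Y_nT_n[f]$ is symmetric. Pestana and Wathen \cite{PW} proposed to precondition it by the absolute value $|C_n|=(C_n^*C_n)^{1/2}$ of a circulant matrix $C_n$.

The spectral distribution of $\{Y_nT_n[f]\}_n$ was found by Ferrari, Furci, Hon, Mursaleen and Serra-Capizzano \cite{FFHMS} and by Mazza and Pestana \cite{MP}. In \cite[Theorem 3.5]{FFHMS} the hypothesis
\begin{equation}\tag{S}\label{S}
\{C_n^{+}T_n[f]\}_n\sim_\sigma 1
\end{equation}
is used to derive the conclusion
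\begin{equation}\tag{E}\label{E}
\{|C_n|^{+}Y_nT_n[f]\}_n\sim_\lambda\phi_1 .
\end{equation}
Here $X^+$ is the pseudo-inverse, and $\phi_1$ equals $1$ on one half of its domain and $-1$ on the other. The argument needs $f$ to be \emph{sparsely vanishing}, that is, nonzero almost everywhere. This is used once to verify \eqref{S} for the Strang and Frobenius optimal preconditioners, and once more through the inertia theorem of \cite{HMS}.

The assumption has been standard in circulant preconditioning since Tyrtyshnikov's paper \cite{Tyr}; see also \cite{DBS}. Later work on symmetrized Toeplitz matrices treats multilevel structures \cite{FFS,MP2} and eigenvalue localization \cite{BEG}. The negative results known to us concern strong clusters, for symbols with jumps \cite{YC} or for multilevel matrices \cite{ST}. They do not exclude relations such as \eqref{S} and \eqref{E}, which allow $o(n)$ outliers of any size. We know of no earlier result deciding whether sparse vanishing is necessary for these relations.

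In this work we show that it is not necessary, and we identify the condition on the zero set that replaces it. We first give a lower bound that holds for all circulants, Theorem \ref{thm:lower}. If $A_n,B_n$ are circulant and $\{A_nT_n[f]B_n\}_n$ is sparsely unbounded, then at least
\[
\big(1-\mu(\supp f)\big)n-o(n)
\]
singular values of $A_nT_n[f]B_n$ tend to zero, where $\mu$ is normalized Lebesgue measure and $\supp f$ is the closed support. Theorem \ref{thm:sets} shows that, for every admissible set $\{f\ne0\}$, some $f$ and some circulants attain this bound, even when $\supp f$ is much larger than $\{f\neq0\}$. Our main result, Corollary \ref{cor:main}, follows. A measurable symmetric set is the zero set of some $f$ admitting \eqref{S} or \eqref{E} if and only if it contains no interval up to a null set.

The second group of results concerns smooth functions. For nonnegative even $f$ with $a_l=O(e^{-|l|^\gamma})$, $\gamma>0$, real circulants satisfying \eqref{E} exist exactly when $f$ is sparsely vanishing (Theorem \ref{thm:gevrey}). By Theorem \ref{thm:smooth}, this equivalence fails as soon as $|l|^\gamma$ is replaced by any weight $|l|^{o(1)}$. It also fails, for every $\gamma<1$, if nonnegativity is dropped.

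The lower bound rests on rational approximation with poles at roots of unity. The examples are obtained by moving the mass of a positive function onto a thin set, one short arc at a time, at scales that $T_n$ resolves one after another. Some concrete cases are discussed at the end of the paper.

\section{Preliminaries on Toeplitz and circulant matrices}

We identify $\T=\mathbb R/2\pi\mathbb Z$ with the unit circle through $z=e^{\ii\theta}$. Integrals and $L^p$ norms refer to the normalized measure $\mu$, so that $a_l(f)=\int fz^{-l}d\mu$. The set $\supp f$ is the complement of the largest open set on which $f=0$ a.e. If the $a_l(f)$ are real, then $f(-\theta)=\overline{f(\theta)}$ a.e., so the zero set of $f$ is symmetric up to a null set.

For a matrix $X$, let $\|X\|$ be its spectral norm and $\rr(X,t)$ the number of its singular values greater than $t$. Equivalently, $\rr(X,t)$ is the least rank of a matrix within distance $t$ of $X$. We use without comment that
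\[
\rr(X+X',t+t')\le\rr(X,t)+\rr(X',t'),\qquad \rr(AXB,\|A\|\|B\|t)\le\rr(X,t).
\]

\begin{definition}[see \cite{GS}]
Let $X_n$ be of size $n$. We write $\{X_n\}_n\sim_\lambda g$ if $\frac1n\sum_jF(\lambda_j(X_n))$ tends to the mean value of $F(g)$ for every continuous compactly supported $F$. We write $\{X_n\}_n\sim_\sigma g$ if the same holds for the singular values and $|g|$. In particular, $\{X_n\}_n\sim_\sigma0$ means that $\rr(X_n,t)=o(n)$ for all $t>0$. The sequence is \emph{sparsely unbounded} if $\lim_{t\to\infty}\limsup_n\rr(X_n,t)/n=0$.
\end{definition}

The next theorem is due to Avram and Parter for bounded $f$, and to Tyrtyshnikov, Zamarashkin and Tilli in general.

\begin{theorem}[{\cite[Theorem 6.5]{GS}}]\label{thm:AP}
If $f\in L^1$, then $\{T_n[f]\}_n\sim_\sigma f$.
\end{theorem}

A vector $x\in\mathbb C^n$ is identified with the polynomial $x(z)=\sum_{l<n}x_lz^l$. Then
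\begin{equation}\label{eq:form}
y^*T_n[f]x=\int f\,x\,\overline y\,d\mu .
\end{equation}
This writes $T_n[f]$ as an integral of rank one matrices, and shows that its trace norm is at most $n\|f\|_1$. The \emph{nodes} are the points $\omega_j=e^{2\pi\ii j/n}$. The Fourier vectors
\[
e_j(z)=\frac{\omega_j}{\sqrt n}\,\frac{1-z^n}{\omega_j-z}
\]
form an orthonormal basis, with $e_j^*x=x(\omega_j)/\sqrt n$ and $\sum_j|e_j|^2=n$ on $\T$. For a set $S$ of nodes, the \emph{span of $S$} is the span of the corresponding $e_j$. It consists of the polynomials that vanish at all other nodes, and $\Pi_S$ denotes the orthogonal projection onto it.

The circulants are the matrices $C_n\langle g\rangle=\sum_jg(\omega_j)e_je_j^*$. They are real symmetric when $g$ is real and even. If $p$ is a trigonometric polynomial of degree $d$, then $T_n[p]-C_n\langle p\rangle$ has rank at most $2d$. The Strang and Frobenius optimal preconditioners \cite{Strang,Chan} of $T_n[g]$ have eigenvalues
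\[
\sum_{-n/2<l\le n/2}a_l(g)\omega_j^l\qquad\text{and}\qquad\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)a_l(g)\omega_j^l ,
\]
respectively. If $P_n[g]$ is either of them and $g\in L^2$, then
\begin{equation}\label{eq:frob}
\|T_n[g]-P_n[g]\|_F^2\le n\sum_{|l|\ge n/2}|a_l(g)|^2+2\sum_{|l|\le n/2}|l|\,|a_l(g)|^2=o(n).
\end{equation}
For the first this follows by comparing diagonals, and the second is optimal in the Frobenius norm.

Suppose that $f$ has real Fourier coefficients, and put $D_n=(|C_n|^+)^{1/2}$. The matrix $|C_n|^+Y_nT_n[f]$ has the same eigenvalues as the Hermitian matrix
\begin{equation}\label{eq:herm}
D_nY_nT_n[f]D_n=Y_n\,D_n^TT_n[f]D_n ,
\end{equation}
and $D_n^T$ is circulant. If $C_n$ is real, then $D_n^T=D_n$.

We close the section with two lemmas. The first is the multipole expansion familiar from Cauchy-like matrices; compare \cite{MRT,BT}.

\begin{lemma}\label{lem:arcs}
Let $g\in L^1$ and let $L\ge1$ be an integer.
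\begin{enumerate}
\item[(a)] If $\zeta\notin\supp g$ and all nodes in $S$ satisfy $|\omega_j-\zeta|\le\frac12\min_{z\in\supp g}|z-\zeta|$, then $\rr(T_n[g]\Pi_S,\,n2^{-L}\|g\|_1)\le L$.
\item[(b)] If $g$ vanishes outside a union $U$ of $m$ arcs, then
\[
\rr(T_n[g],\,n2^{-L}\|g\|_1)\le n\mu(U)+O(mL\log 2n),
\]
with an absolute implied constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\rho_j(z)=(\omega_j-\zeta)/(z-\zeta)$. Since $1-\rho_j=(z-\omega_j)/(z-\zeta)$, each $e_j(1-\rho_j^L)$ is a combination of the $L$ functions $(1-z^n)(z-\zeta)^{-l}$, $1\le l\le L$. In \eqref{eq:form} these terms give a matrix of rank at most $L$. For unit vectors $x,y$ we have $|y|\le\sqrt n$ and $|\sum_{S}(e_j^*x)e_j\rho_j^L|\le2^{-L}\sqrt n$ on $\supp g$. This bounds the remainder.

(b) By subadditivity we may assume that $U$ is one arc. There are $n\mu(U)+O(1)$ nodes within distance $1/n$ of $U$. The nodes whose distance from $U$ lies in $(2^i/n,2^{i+1}/n]$ split into $O(1)$ sets as in (a), and $O(\log2n)$ values of $i$ occur. The estimate of the remainder applies to all these sets simultaneously.
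\end{proof}

\begin{lemma}\label{lem:crit}
Let $f\in L^1$ be real and even, let $C_n$ be real symmetric circulants, and let $s_n,t_n>0$ with $t_n=o(s_n)$. Suppose that $\rr(T_n[f]-C_n,t_n)=o(n)$ and that only $o(n)$ eigenvalues of $C_n$ satisfy $0<|\lambda|<s_n$. Then, for $0<\varepsilon<\frac12$, the matrix $|C_n|^+Y_nT_n[f]$ has $\frac12\rank C_n+o(n)$ eigenvalues within $\varepsilon$ of each of $\pm1$, and $n-\rank C_n+o(n)$ eigenvalues within $\varepsilon$ of $0$. If moreover $\rank C_n=n-o(n)$, then \eqref{S} and \eqref{E} hold.
\end{lemma}

\begin{proof}
After corrections of rank $o(n)$, the matrices $C_n^+$ and $D_n$ have norms at most $s_n^{-1}$ and $s_n^{-1/2}$. Hence
\[
\{C_n^+T_n[f]-C_n^+C_n\}_n\sim_\sigma0,\qquad\{D_nY_nT_n[f]D_n-Y_n\sgn C_n\}_n\sim_\sigma0 .
\]
The matrix $Y_n\sgn C_n$ is symmetric, and its square is the projection $C_n^+C_n$. Its trace has modulus at most $2$, because $Y_ne_j$ is a multiple of $e_{-j}$. So the multiplicities of its eigenvalues $1$ and $-1$ differ by at most $2$. Weyl's inequalities complete the proof.
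\end{proof}

\section{Main results}

The lower bound is proved in Subsection \ref{ss:lower}. In Subsection \ref{ss:sets} we show that it is attained and characterize the zero sets. Subsection \ref{ss:smooth} deals with smooth functions and ends with some comments on the hypotheses.

\subsection{A general tool and the lower bound}\label{ss:lower}

By Lemma \ref{lem:arcs}, the block of $T_n[f]$ belonging to a short arc outside $\supp f$ has exponentially decaying singular values. A preconditioner with exponentially small eigenvalues could still magnify them. We shall see that it then creates too many large singular values. The tool for this is an approximation with prescribed poles, in the tradition of \cite{Walsh}.

\begin{lemma}\label{lem:rat}
Let $|\zeta|=1$, $0<d<1$ and $K=\{z\in\T:|z-\zeta|\ge d\}$. There are $\varepsilon\in(0,d/2)$, $c\in(0,1)$ and $\Gamma\ge1$ with the following property. If $S$ is a set of $m\ge\Gamma$ nodes with $|\omega_j-\zeta|\le\varepsilon$, and $0\le l\le cm$ is an integer, then some $x$ in the span of $S$ satisfies
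\[
\max_K|x(z)-(1-z^n)z^l|\le e^{-cm},\qquad\|x\|\le(\Gamma n/m)^m .
\]
\end{lemma}

\begin{proof}
The map $w=1/(z-\zeta)$ sends $K$ onto a segment $K'$ that does not contain $0$. Fix a filled Bernstein ellipse of $K'$, with parameter $\varrho>1$, that does not contain $0$. On it $|w|$, $|w|^{-1}$ and $|\zeta+1/w|$ are bounded by some $\Gamma_1\ge1$. Put
\[
Q(z)=\prod_{\omega_j\in S}(z-\omega_j),\qquad G(w)=w^mQ(z)=\prod_{\omega_j\in S}\big(1+(\zeta-\omega_j)w\big).
\]
For $\varepsilon<1/\Gamma_1$ we have $(1-\Gamma_1\varepsilon)^m\le|G|\le(1+\Gamma_1\varepsilon)^m$ on the ellipse.

By Bernstein's theorem, a function that is analytic and bounded by $1$ on the ellipse is approximated on $K'$ to within $O(\varrho^{-m})$ by a polynomial of degree less than $m$. Let $P$ be the resulting approximant of $w^{-1}(\zeta+1/w)^lG(w)$, and let $R(z)=wP(w)/G(w)$. On $K$,
\[
|R(z)-z^l|=O\left(\varrho^{-m}\,\Gamma_1^l\Big(\frac{1+\Gamma_1\varepsilon}{1-\Gamma_1\varepsilon}\Big)^m\right).
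\]
This is at most $\frac12e^{-cm}$ if $\varepsilon$ and $c$ are small and $m$ is large.

We have $R=p/Q$, where $p(z)=w^{1-m}P(w)$ is a polynomial of degree less than $m$. Thus $x=(1-z^n)R$ lies in the span of $S$ and satisfies the first estimate. Since $|p|\le2^{m+1}$ on the arc $K$, the Bernstein--Walsh inequality gives $|p|\le\Gamma_2^m$ on $\T$, with $\Gamma_2$ depending only on $d$. The $i$-th closest node to a given node is at distance at least $2i/n$ from it. Hence $|Q'(\omega_j)|\ge(2/n)^{m-1}(m-1)!$ on $S$, and
\[
\|x\|\le\max_S|x(\omega_j)|=\max_S\frac{n|p(\omega_j)|}{|Q'(\omega_j)|}\le\frac{\Gamma_2^mn^m}{(m-1)!}\le(\Gamma n/m)^m.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $f\in L^1$ is complex-valued, that $A_n,B_n$ are circulants, and that the sequence $M_n=A_nT_n[f]B_n$ is sparsely unbounded. Then, for every $t>0$,
\[
\limsup_{n\to\infty}\frac{\rr(M_n,t)}n\le\mu(\supp f).
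\]
The same holds with $n$ restricted to any subsequence.
\end{theorem}

\begin{proof}
We may assume that $\|f\|_1=1$ and $\supp f\ne\T$. Write $T=T_n[f]$. Fix $\zeta\in\T\setminus\supp f$, and apply Lemma \ref{lem:rat} with $d$ so small that $\supp f\subset K$. Let $I$ be the arc $|z-\zeta|<\varepsilon$, and let $\Pi$ be the projection onto the span of its nodes. Fix $0<\delta<\mu(I)$ and put $m=\lfloor\delta n\rfloor$.

\emph{Step 1: submatrices have many singular values that are not too small.} We claim that there is $c_1>0$ such that, for large $n$ and any two sets $S,S'$ of $m$ nodes in $I$,
\begin{equation}\label{eq:sub}
\rr\big(\Pi_ST\Pi_{S'},\,(2\Gamma n/m)^{-2m}\big)\ge c_1m .
\end{equation}
Let $k=\lfloor cm\rfloor\le n/2$. Let $X$ and $X'$ be the $n\times k$ matrices whose columns are given by Lemma \ref{lem:rat} for $S$ and $S'$, with $l=0,\dots,k-1$. By \eqref{eq:form},
\[
X^*TX'=2T_k[f]-T_k[(z^n+z^{-n})f]+\Delta,\qquad\|\Delta\|=O(ke^{-cm}).
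\]
The middle term is unchanged if a trigonometric polynomial of degree at most $n/2$ is subtracted from $f$. Its trace norm is therefore $o(k)$. By Theorem \ref{thm:AP} there is $b>0$ with $\rr(T_k[f],b)\ge bk$ for large $k$. Hence $\rr(X^*TX',b)\ge bk-o(k)$. Now \eqref{eq:sub} follows, because $X=\Pi_SX$, $X'=\Pi_{S'}X'$ and $\|X\|\|X'\|\le m(\Gamma n/m)^{2m}$.

\emph{Step 2: $\{\Pi M_n\Pi\}_n\sim_\sigma0$.} Let $S$ consist of $m$ nodes of $I$ at which the eigenvalues of $A_n$ are largest in modulus, and let $\alpha$ be the smallest of these $m$ moduli. Define $S'$ and $\beta$ in the same way from $B_n$. If $\alpha\beta>0$, then $\Pi_ST\Pi_{S'}=(A_n\Pi_S)^+M_n(B_n\Pi_{S'})^+$, and \eqref{eq:sub} gives
\[
\rr\big(M_n,\,\alpha\beta(2\Gamma n/m)^{-2m}\big)\ge c_1m .
\]
As $\{M_n\}_n$ is sparsely unbounded, we conclude in all cases that $\alpha\beta\le\Lambda(2\Gamma n/m)^{2m}$ for large $n$, with $\Lambda$ independent of $n$.

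On the other hand, we may discard the rows in $S$ and the columns in $S'$ and apply Lemma \ref{lem:arcs}(a). This gives
\[
\rr(\Pi M_n\Pi,\,\alpha\beta n2^{-L})\le2m+L .
\]
For $L=\lceil2m\log_2(4\Gamma n/m)\rceil$ the threshold is at most $\Lambda n4^{-m}$, which tends to $0$. So, for each $t>0$,
\[
\limsup_n\rr(\Pi M_n\Pi,t)/n\le2\delta+2\delta\log_2(4\Gamma/\delta).
\]
It remains to let $\delta\to0$.

\emph{Step 3: localization.} The commutator of $T$ with the cyclic shift $C_n\langle z\rangle$ has rank at most $2$. Hence the commutator of $M_n$ with $C_n\langle p\rangle$ has bounded rank for each fixed trigonometric polynomial $p$. For continuous $g$ and any $\Lambda>0$, it follows that
\[
\rr\big(C_n\langle g\rangle M_n-M_nC_n\langle g\rangle,\,2\Lambda\|g-p\|_\infty\big)\le2\rr(M_n,\Lambda)+O(1).
\]
Taking first $\Lambda$ large and then $p$ close to $g$, we see that these commutators are zero distributed.

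Let $g\ge0$ be continuous and supported in $I$. Then $C_n\langle g\rangle M_n$ differs from $C_n\langle\sqrt g\rangle\,\Pi M_n\Pi\,C_n\langle\sqrt g\rangle$ by a zero distributed sequence. By Step 2, $\{C_n\langle g\rangle M_n\}_n\sim_\sigma0$. A partition of unity extends this to every continuous $g\ge0$ whose support misses $\supp f$. Given $\eta>0$, choose such a $g$ equal to $1$ on a finite union of arcs of measure at least $1-\mu(\supp f)-\eta$. Then $C_n\langle1-g\rangle M_n$ has rank at most $(\mu(\supp f)+\eta)n+O(1)$, and the bound follows. The argument never compares two values of $n$, so it applies to subsequences.
\end{proof}

\begin{corollary}\label{cor:arc}
Suppose that $f\in L^1$ has real Fourier coefficients and vanishes a.e.\ on an arc of positive length. Then no sequence of circulants satisfies \eqref{S} or \eqref{E}, even along a subsequence.
\end{corollary}

\begin{proof}
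By \eqref{eq:herm}, either relation gives $\{A_nT_n[f]B_n\}_n\sim_\sigma1$ for some circulants $A_n,B_n$. Such a sequence is sparsely unbounded, so Theorem \ref{thm:lower} forces $\mu(\supp f)=1$.
\end{proof}

\subsection{Spectral results for a prescribed zero set}\label{ss:sets}

Throughout this subsection $E=-E$ is a measurable set with $\mu(E)>0$, and $K=\supp\mathbf 1_E$. The next lemma moves mass from $K$ to $E$ and changes every Fourier coefficient only slightly. Perturbations of this kind are classical in correction theorems of Menshov type.

\begin{lemma}\label{lem:move}
Let $I=-I$ be a finite union of open arcs, let $\chi=\mathbf 1_{K\cap I}$, and let $\varepsilon>0$. There is a bounded even $h\ge0$, vanishing outside $E\cap I$, such that $\|h\|_1=\|\chi\|_1$ and $\sup_l|a_l(h-\chi)|\le\varepsilon$.
\end{lemma}

\begin{proof}
Cut $I$ into finitely many open arcs $J$ of length at most $1/i$. If $\mu(K\cap J)>0$, then $\mu(E\cap J)>0$ by the definition of $K$. Let $h^{(i)}$ be the sum of $\frac{\mu(K\cap J)}{\mu(E\cap J)}\mathbf 1_{E\cap J}$ over these arcs. The sequences $(a_l(h^{(i)}-\chi))_l$ are bounded in $c_0(\mathbb Z)$ and tend to zero coordinatewise as $i\to\infty$, hence weakly. By Mazur's lemma, some finite convex combination of them has norm at most $\varepsilon$. Take the even part of the same combination of the $h^{(i)}$.
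\end{proof}

\begin{theorem}\label{thm:sets}
There is an even $f\in L^1$, with $f\ge1$ on $E$ and $f=0$ outside $E$, that has the following properties.
\begin{enumerate}
\item[(a)] For suitable real symmetric circulants $C_n$ and every $0<\varepsilon<\frac12$, the matrix $|C_n|^+Y_nT_n[f]$ has $\mu(K)n/2+o(n)$ eigenvalues within $\varepsilon$ of each of $\pm1$, and $(1-\mu(K))n+o(n)$ eigenvalues within $\varepsilon$ of $0$. Thus the bound of Theorem \ref{thm:lower} is attained.
\item[(b)] If $K=\T$, then \eqref{S} and \eqref{E} hold both for the Strang and for the Frobenius optimal preconditioner.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k=2^p+i$ with $0\le i<2^p$, put
\[
I_k=\{\theta:\pi i2^{-p}<|\theta|<\pi(i+1)2^{-p}\},\qquad\chi_k=\mathbf 1_{K\cap I_k}.
\]
Then $\mu(I_k)\le2/k$, and the sets $I_j$ with $k\le j<4k$ cover almost all of $\T$.

We need a form of Riemann's localization principle. Let $v$ be a smooth periodic function equal to $1/(1-e^{\ii x})$ for $1/k\le|x|\le\pi$, and put $\Gamma_k=2\sum_l|a_l(v)|$. In that range of $x$ we have $\sum_{l=l_1}^{l_2}e^{\ii lx}=(e^{\ii l_1x}-e^{\ii(l_2+1)x})v(x)$. So every $u\in L^1$ vanishing outside $I_k$ satisfies
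\begin{equation}\label{eq:loc}
\Big|\sum_{l=l_1}^{l_2}a_l(u)e^{\ii l\theta}\Big|\le\Gamma_k\sup_l|a_l(u)|\qquad\text{if }\dist(\theta,I_k)\ge1/k .
\end{equation}

We shall choose $h_k$ inductively by Lemma \ref{lem:move} with $I=I_k$. Set $u_k=2^{-k}(h_k-\chi_k)$ and
\[
f=\mathbf 1_E+\sum_{j\ge1}2^{-j}h_j,\qquad f_k=\mathbf 1_E+\sum_{j<k}2^{-j}h_j+\sum_{j\ge k}2^{-j}\chi_j ,
\]
so that $f=f_k+\sum_{j\ge k}u_j$. The function $f_k$ is bounded and depends only on $h_1,\dots,h_{k-1}$. Almost everywhere, it vanishes outside $K$ and is at least $2^{-4k}$ on $K$.

Put $\tau_k=2^{-5k}$ and let $P_n$ denote either preconditioner. Given $f_k$, choose $n_k>n_{k-1}$ such that, for all $n\ge n_k$ and both preconditioners,
\begin{align}
&\rr(T_n[f_k]-P_n[f_k],\tau_k)\le n/k,\label{eq:c1}\\
&|\rr(T_n[f_k],t)-\mu(K)n|\le n/k\quad\text{for }t=\tau_k\text{ and }t=\tfrac34\,2^{-4k},\label{eq:c2}\\
&\rr(T_n[u],\tau_k)\le3n/k\quad\text{if }\|u\|_1\le1\text{ and }u=0\text{ outside }I_k.\label{eq:c3}
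\end{align}
This is possible by \eqref{eq:frob}, Theorem \ref{thm:AP} and Lemma \ref{lem:arcs}(b), respectively. Then choose $h_k$ with $\sup_l|a_l(u_k)|\le\tau_k/(2n_k+\Gamma_k)$.

Let $n_k\le n<n_{k+1}$. For $j>k$, the matrices $T_n[u_j]$ and $P_n[u_j]$ have norm at most $\tau_j$, and $\sum_{j>k}\tau_j\le\tau_k$. The eigenvalues of $P_n[u_k]$ are partial Fourier sums or averages of such sums, so $\rr(P_n[u_k],\tau_k)=O(n/k)$ by \eqref{eq:loc}. Together with \eqref{eq:c1} and \eqref{eq:c3}, this gives
\[
\rr(T_n[f]-T_n[f_k],2\tau_k)=o(n),\qquad\rr(P_n[f]-T_n[f_k],3\tau_k)=o(n).
\]
Hence $\rr(T_n[f]-P_n[f],5\tau_k)=o(n)$. Put $s_n=2^{-4k-1}$, so that $\tau_k=o(s_n)$. By \eqref{eq:c2}, both $\rr(P_n[f],4\tau_k)$ and $\rr(P_n[f],s_n)$ equal $\mu(K)n+o(n)$.

If $K=\T$, Lemma \ref{lem:crit} applies to $C_n=P_n[f]$ and proves (b). For (a), obtain $C_n$ from $P_n[f]$ by replacing the eigenvalues of modulus at most $s_n$ with $0$. Then $\rank C_n=\mu(K)n+o(n)$ and $\rr(T_n[f]-C_n,9\tau_k)=o(n)$, so the lemma applies again.
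\end{proof}

\begin{corollary}\label{cor:main}
For a measurable set $Z=-Z\subset\T$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $f\in L^1$ with real Fourier coefficients, vanishing a.e.\ on $Z$, and circulants $C_n$ for which \eqref{S} or \eqref{E} holds.
\item[(ii)] $\mu(I\setminus Z)>0$ for every nonempty open arc $I$.
\item[(iii)] $Z$ is the zero set of an even nonnegative $f\in L^1$ for which the Strang and the Frobenius optimal preconditioners satisfy both \eqref{S} and \eqref{E}.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary \ref{cor:arc} shows that (i) implies (ii). Theorem \ref{thm:sets}(b) with $E=\T\setminus Z$ shows that (ii) implies (iii), and (iii) clearly implies (i).
\end{proof}

\subsection{Spectral results for smooth generating functions}\label{ss:smooth}

The functions of Theorem \ref{thm:sets} are in general unbounded. Smooth examples require a quantitative version of the construction.

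Given $0<\sigma<1$, choose $\alpha>0$ with $\alpha/(\alpha+1)>\sigma$. Let $\psi(x)=\exp(1-(1-x^2)^{-\alpha})$ for $|x|<1$, and $\psi(x)=0$ otherwise. This function is of Gevrey class $1+1/\alpha$, so its Fourier transform is $O(e^{-2|\xi|^\sigma})$. For $0<w\le1$, let $\psi_w$ be the periodic function equal to $\psi(\theta/w)$ on $[-\pi,\pi]$. Uniformly in $w$ and in $x\ge0$,
\begin{equation}\label{eq:bump}
a_l(\psi_w)=O\big(we^{-2(w|l|)^\sigma}\big),\qquad\sum_{|l|\ge x}|a_l(\psi_w)|=O\big(e^{-(wx)^\sigma}\big).
\end{equation}

Let $b_k\le\log(k+2)$ be a nondecreasing unbounded sequence of positive integers. In this subsection we put
\[
\delta_k=\min\{1,20/b_{\lceil k/2\rceil}\},\qquad\chi_k(\theta)=\psi_{\delta_k}(\theta-x_k)+\psi_{\delta_k}(\theta+x_k),
\]
where $x_k=\delta_1+\dots+\delta_k$. Then $\delta_k$ decreases to $0$ and $\delta_k\ge1/\log(k+2)$. For large $k$ we have $x_{k+b_k}-x_{k+1}\ge2\pi$. Every point between $x_j$ and $x_{j+1}$ is within $\delta_{j+1}/2$ of one of them, and therefore
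\begin{equation}\label{eq:cover}
\sum_{k<j\le k+b_k}\chi_j\ge\psi(1/2)\quad\text{on }\T .
\end{equation}

\begin{lemma}\label{lem:super}
Let $0<\beta<\sigma$ and $t_n=e^{-n^\beta}$. For $k\ge k_1$, let $N_k$ be positive integers with $N_{k+1}\ge2N_k$, and let $\ell_k\in(0,2^{-k}]$ be decreasing. Let $h_k$ be real, even, continuous, and real-analytic outside a finite set, with $\sum_k\|h_k\|_1<\infty$. Suppose that each $h_k$ satisfies $a_l(h_k)=O(e^{-c_k|l|^\sigma})$ for some $c_k>0$, and that
\begin{enumerate}
\item[(i)] $\log(1/\ell_{k+b_k})=o(N_k^\beta)$;
\item[(ii)] $|a_l(h_k-\ell_k\chi_k)|\le e^{-2N_k^\beta}$ for $|l|\le N_k$;
\item[(iii)] $\displaystyle\lim_{k_0\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k>k_0,\ N_k\le n}\rr(T_n[h_k],t_n)=0$.
\end{enumerate}
Then $f=\sum_{k\ge k_1}h_k$ satisfies \eqref{S} and \eqref{E} for some invertible real symmetric circulants.
\end{lemma}

\begin{proof}
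Let $k(n)=\max\{k:N_k\le n\}=O(\log n)$. Fix $k_0$ and, for large $n$, put
\[
g=\sum_{k\le k_0}h_k,\qquad v_n=\sum_{k>k(n)}\ell_k\chi_k,\qquad d=\lceil n/\log n\rceil .
\]
We split the sum defining $v_n$ at $k=n$ and use \eqref{eq:bump}. This gives
\[
\sum_{|l|>d}|a_l(v_n)|=O\big(e^{-(d/\log(n+2))^\sigma}+2^{-n}\big)=o(t_n).
\]
The corresponding tail of $g$ is also $o(t_n)$. Hence $\rr(T_n[g+v_n]-C_n\langle g+v_n\rangle,t_n)\le2d$. By (ii),
\[
\sum_{k>k(n)}\|T_n[h_k-\ell_k\chi_k]\|\le\sum_{N>n}2Ne^{-2N^\beta}\le t_n .
\]
Consequently
\begin{equation}\label{eq:super}
\rr\big(T_n[f]-C_n\langle g+v_n\rangle,(k(n)+2)t_n\big)\le2d+\sum_{k_0<k\le k(n)}\rr(T_n[h_k],t_n).
\end{equation}

Put $s_n=\psi(1/2)\,\ell_{k(n)+b_{k(n)}}$. By (i), $(k(n)+2)t_n=o(s_n)$. By \eqref{eq:cover}, $s_n\le v_n\le2^{1-k(n)}$. So $|g+v_n|<s_n$ is possible only where $0<|g|\le2^{2-k(n)}$. As $\varepsilon\to0$, the compact sets $\supp g\cap\{|g|\le\varepsilon\}$ decrease to the boundary of $\{g\ne0\}$. This boundary is countable, because $g$ is piecewise analytic. The upper limit of the proportion of nodes in a compact set is at most its measure. Thus only $o(n)$ eigenvalues of $C_n\langle g+v_n\rangle$ have modulus below $s_n$.

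Now let $k_0=k_0(n)$ tend to infinity so slowly that this remains true. By (iii), the right side of \eqref{eq:super} is then $o(n)$. Replace the eigenvalues of modulus below $s_n$ by $s_n$, and apply Lemma \ref{lem:crit}.
\end{proof}

\begin{theorem}\label{thm:smooth}
Let $0<\varepsilon<1$. Each of the following classes contains an even function $f$ with $\mu\{f=0\}\ge1-\varepsilon$ that satisfies \eqref{S} and \eqref{E} for some invertible real symmetric circulants:
\begin{enumerate}
\item[(a)] the nonnegative functions with $a_l=O(e^{-\Omega(|l|)})$, where $\Omega\ge1$ is any given nondecreasing function with $\log\Omega(l)=o(\log l)$;
\item[(b)] the real functions with $a_l=O(e^{-|l|^\gamma})$, for any given $0<\gamma<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we apply Lemma \ref{lem:super}, with $k_1$ large, to
\[
h_k(\theta)=\ell_k\,\chi_k(\theta)\,\Phi_k(m_k\theta).
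\]
Here $m_k$ is a positive integer, and $\Phi_k$ is even, periodic and supported in $|\theta|\le2\eta_k$, where $\eta_k=k^{-2}$. Thus $h_k$ is supported on $m_k$ arcs of total measure at most $\eta_k$, and $\mu\{f\ne0\}\le\varepsilon$ when $k_1$ is large. We have
\begin{equation}\label{eq:conv}
a_l(h_k)=\ell_k\sum_ja_j(\Phi_k)\,a_{l-jm_k}(\chi_k),
\end{equation}
and hence, by \eqref{eq:bump},
\begin{equation}\label{eq:decay}
a_l(h_k)=O(\ell_k)\Big(\sup_{|j|\ge|l|/(2m_k)}|a_j(\Phi_k)|+e^{-(\delta_k|l|/2)^\sigma}\sup_j|a_j(\Phi_k)|\Big).
\end{equation}
In both cases this will give the bound $O(e^{-c_k|l|^\sigma})$ for each fixed $k$, and $h_k$ will be piecewise analytic by construction. If $\|h_k\|_1\le1$, Lemma \ref{lem:arcs}(b) gives
\begin{equation}\label{eq:thin}
\rr(T_n[h_k],t_n)\le\eta_kn+O(m_kn^\beta\log n).
\end{equation}
The implied constants in \eqref{eq:decay}, in \eqref{eq:thin} and below are independent of $k$.

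\emph{(a)} Take $\sigma=\frac12$, $\beta=\frac14$ and
\[
N_k=2^{2^k},\qquad m_k=2N_k,\qquad\Phi_k=\frac{\psi_{\eta_k}}{a_0(\psi_{\eta_k})},\qquad\ell_k=2^{-k}e^{-\Omega(N_k^3)}.
\]
Then $h_k\ge0$ and $\|h_k\|_1\le2\ell_k$. By \eqref{eq:bump} and \eqref{eq:decay}, the coefficient $a_l(h_k)$ is $O(2^{-k}e^{-\Omega(|l|)})$ for $|l|\le N_k^3$, and $O(2^{-k}e^{-|l|^{1/4}})$ for $|l|>N_k^3$. So $f$ has the required decay.

The numbers $\epsilon_k=\sup_{j\ge k}\log\Omega(N_j^3)/\log N_j$ tend to zero. Choose $b_k$ growing so slowly that $2^{b_k}\epsilon_k\to0$. Then
\[
\log(1/\ell_{k+b_k})\le k+b_k+N_k^{2^{b_k}\epsilon_k},
\]
which gives (i). For $|l|\le N_k$, the terms of \eqref{eq:conv} with $j\ne0$ have $|l-jm_k|\ge N_k$ and $|a_j(\Phi_k)|\le1$. So (ii) follows from \eqref{eq:bump}.

If $N_{k+1}\le n$, then $m_k\le2\sqrt n$, and \eqref{eq:thin} gives the bound $\eta_kn+O(n^{3/4}\log n)$. For the single $k$ with $N_k\le n<N_{k+1}$, we apply Lemma \ref{lem:arcs}(b) to the two arcs supporting $\chi_k$ and obtain $O(\delta_kn+n^{1/4}\log n)$. This proves (iii).

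\emph{(b)} This time $h_k$ will imitate an atomic measure, which has a Toeplitz matrix of low rank, until $n$ is large enough for \eqref{eq:thin} to be useful. Choose $0<\tau<\frac12$ with $\gamma(1+2\tau)<1-\tau$, and put $\xi=\tau(1+\tau)/(1+2\tau)$. Since $\xi<\tau$, we can choose $\sigma<1$ and $\beta$ with
\[
1-\tau<\beta<\sigma(1-\xi).
\]
Let $b_k=\lfloor\log(k+2)\rfloor$. Omitting the index $k$, set
\[
N=2^k,\quad M=N^{1+2\tau},\quad m=\lceil M^\xi\rceil,\quad p=\lceil2N/m\rceil,\quad q=\lceil4M/m\rceil,
\]
and $\ell=\exp(-N^{1-\tau})$. Condition (i) holds because $1-\tau<\beta$.

Let $\lambda$ be the interpolatory quadrature for $\mu$ at the points $y_i=\eta i/p$, $|i|\le p$. Its mass at $y_i$ is
\[
\lambda_i=\int\prod_{i'\ne i}\frac{\sin((\theta-y_{i'})/2)}{\sin((y_i-y_{i'})/2)}\,d\mu(\theta).
\]
It is a real even measure, exact for trigonometric polynomials of degree $p$. Writing $a_j(\lambda)=\int z^{-j}d\lambda$, we have $a_0(\lambda)=1$ and $a_j(\lambda)=0$ for $0<|j|\le p$. Its total variation satisfies $\|\lambda\|\le(2p+1)(\pi p/\eta)^{2p}$, and $p=O(N^{1-\tau-\tau^2})$. Hence, for large $k$,
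\begin{equation}\label{eq:amp}
\ell\,\|\lambda\|\le\exp(-N^{1-\tau}/2).
\end{equation}

Define
\[
\kappa=\psi_\eta\sum_{|l|\le q}z^l,\qquad\Phi(\theta)=\sum_i\lambda_i\,\kappa(\theta-y_i).
\]
Then $a_j(\Phi)=a_j(\lambda)a_j(\kappa)$, and $\|h_k\|_\infty\le2^{-k}$ by \eqref{eq:amp}. Since $a_j(\kappa)=\sum_{|l-j|\le q}a_l(\psi_\eta)$ and $\sum_la_l(\psi_\eta)=\psi(0)=1$, estimate \eqref{eq:bump} gives $a_j(\kappa)=O(1)$ and
\begin{equation}\label{eq:kappa}
a_j(\kappa)=\begin{cases}1+O(e^{-(\eta q/2)^\sigma}),&|j|\le q/2,\\ O(e^{-(\eta|j|/2)^\sigma}),&|j|\ge2q.\end{cases}
\end{equation}

We check the decay of $f$. For $|l|\le20M$ we have $|l|^\gamma=o(N^{1-\tau})$, so \eqref{eq:decay} and \eqref{eq:amp} give $|a_l(h_k)|\le2^{-k}e^{-|l|^\gamma}$. For $|l|>20M$ we have $|l|/(2m)\ge2q$, $m\le2|l|^\xi$ and $k\le\log_2|l|$. Then \eqref{eq:decay}, \eqref{eq:amp} and \eqref{eq:kappa} give $|a_l(h_k)|\le2^{-k}e^{-|l|^\beta}$, and $\beta>\gamma$.

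Let $\nu$ be the measure with mass $\ell\chi_k(\theta)\lambda_i/m$ at each $\theta$ such that $m\theta\equiv y_i$ modulo $2\pi$. It has $O(\delta_kN)$ atoms, so its Toeplitz matrices $T_n[\nu]$ have rank $O(\delta_kN)$. Its Fourier coefficients are
\[
a_l(\nu)=\ell\sum_ja_j(\lambda)\,a_{l-jm}(\chi_k).
\]
If $|l|\le M$ and $|j|>q/2$, then $|l-jm|\ge M$. Comparing with \eqref{eq:conv} and using $\eta q\ge M^{1-\xi}/k^2$, we obtain
\[
|a_l(h_k)-a_l(\nu)|=O\big(e^{-(\eta q/2)^\sigma}+e^{-(\delta_kM)^\sigma}\big)\le e^{-3M^\beta},\qquad|l|\le M .
\]
If $|l|\le N$ and $|j|>p$, then $|l-jm|\ge N$, so that
\[
|a_l(\nu)-\ell a_l(\chi_k)|=O\big(e^{-(\delta_kN)^\sigma}\big)\le e^{-3N^\beta},\qquad|l|\le N .
\]
These two estimates give (ii).

For $N\le n\le M$, the first of them gives $\|T_n[h_k]-T_n[\nu]\|\le t_n$, and so $\rr(T_n[h_k],t_n)=O(\delta_k2^k)$. For $n>M$ we use \eqref{eq:thin} with $m\le2n^\xi$. The sum in (iii) is therefore at most
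\[
O(\delta_{k_0}n)+n\sum_{k>k_0}k^{-2}+O(n^{\xi+\beta}\log^2n).
\]
As $\xi+\beta<1$, condition (iii) follows.
\end{proof}

Part (b) cannot be extended to $\gamma=1$, since a nonzero analytic function is sparsely vanishing. We now show that part (a) cannot be extended to any $\Omega(l)=l^\gamma$. The second step of the proof adapts the local propagation of smallness used in Kovrijkine's proof of the Logvinenko--Sereda theorem \cite{Kov}.

\begin{theorem}\label{thm:gevrey}
Suppose that $f\ge0$ and $a_l(f)=O(e^{-|l|^\gamma})$ for some $\gamma>0$. If $\{P_n^{-1}T_n[f]\}_n\sim_\lambda1$ for some Hermitian positive definite circulants $P_n$, then $f$ is sparsely vanishing. Consequently, if $f$ is also even, then \eqref{E} holds for some real circulants if and only if $f$ is sparsely vanishing.
\end{theorem}

\begin{proof}
We first deduce the last assertion. Sufficiency is known, with the Frobenius optimal preconditioner \cite[Section 3.2]{FFHMS}. Conversely, let \eqref{E} hold with $C_n$ real. By \eqref{eq:herm}, the positive semidefinite matrices $D_nT_n[f]D_n$ are distributed as $1$. So $|C_n|$ has $o(n)$ zero eigenvalues, and replacing them by $1$ gives suitable $P_n$.

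Now let $P_n$ be as in the first assertion, with eigenvalues $d_j$. Clearly $f\not\equiv0$. Put
\[
\|x\|_P^2=\frac1n\sum_jd_j|x(\omega_j)|^2,\qquad\|x\|_f^2=\int f|x|^2d\mu .
\]
There is a subspace $W_n$, of codimension $r_n=o(n)$, on which
\[
\tfrac12\|x\|_P^2\le\|x\|_f^2\le2\|x\|_P^2 .
\]
For $0<t\le\max f$ and $0<\rho\le4$, let $V(t,\rho)$ be the closed $\rho$-neighbourhood of $\{f\ge t\}$. It is a union of $O(1/\rho)$ arcs, so it contains $n\mu(V(t,\rho))+O(1/\rho)$ nodes.

Put $s=1/\gamma$. The decay of the coefficients gives $\|f^{(d)}\|_\infty\le\Lambda^{d+1}d^{sd}$ for some $\Lambda\ge1$ and all $d\ge1$. So the Taylor polynomial of $f$ of degree $d-1$ has error at most
\begin{equation}\label{eq:taylor}
\Lambda(\Lambda d^s\rho)^d
\end{equation}
within distance $\rho$ of its centre.

\emph{Step 1: superlevel sets are not too thin.} We claim that, if $t$ is small, $\rho\le4$ and $f(\theta)\ge t$, then $f\ge t/4$ on a subinterval of $[\theta-\rho,\theta+\rho]$ of length $\rho/H$, where $H=(\log1/t)^{s+3}$.

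Take $d=\lceil2\log1/t\rceil$ and $\rho'=\rho/(4e\Lambda d^s)$. By \eqref{eq:taylor}, the Taylor polynomial at $\theta$ differs from $f$ by at most $t/4$ on $[\theta-\rho',\theta+\rho']$. Its maximum modulus there is at least $t$. By Markov's inequality, its modulus is at least $t/2$ on a subinterval of length $\rho'/(2d^2)\ge\rho/H$. This proves the claim.

\emph{Step 2: near a superlevel set, few $d_j$ are very small.} Let $t$ be small, $n\geq2$ and $\log n\le R\le4n$. Put $\rho=R/n$ and $t'=t(\log1/t)^{-\Gamma R}$, where $\Gamma$ is large and depends only on $s$. We claim that at most $r_n$ nodes of $V(t,\rho)$ have $d_j<t'$.

Otherwise the span of these nodes contains a unit vector $x\in W_n$, and $\|x\|_f^2\le2t'$. Write $X(\theta)=x(e^{\ii\theta})$. At one of these nodes, say $\theta_*$, we have $|X(\theta_*)|\ge1$. By Step 1, $f\ge t/4$ on an interval $J\subset[\theta_*-2\rho,\theta_*+2\rho]$ of length $|J|=\rho/H$. Let $k=\lceil2e^2R\rceil$. By averaging over translates, we find $k$ points $y_i\in J$ with spacing $|J|/k$ such that
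\[
\frac1k\sum_i|X(y_i)|^2\le\frac1{|J|}\int_J|X|^2d\theta\le\frac{16\pi H}{\rho}\,\frac{t'}t .
\]
Interpolate $X$ at these points by an algebraic polynomial of degree less than $k$. Since $|X^{(k)}|\le n^{k+1/2}$, the error at $\theta_*$ is at most $\sqrt n(2R)^k/k!\le\frac12$. The moduli of the Lagrange basis polynomials at $\theta_*$ have sum at most $(4Hk)^{k-1}/(k-1)!\le(4eH)^k$. Hence
\[
\frac14\le(4eH)^{2k}\,\frac{16\pi kH}{\rho}\,\frac{t'}t .
\]
As $1/\rho\le e^R/R$, this is false for large $\Gamma$.

\emph{Step 3: far from a superlevel set, few $d_j$ are large.} Let $1\le R'\le n$ and $0<t'\le\max f$. We claim that at most $2r_n+O(n/R')$ nodes outside $V(t'/16,R'/n)$ have $d_j\ge t'$.

Let $g$ be a Fej\'er mean of the indicator function of $\T\setminus V(t'/16,R'/(2n))$. For a suitable degree $k=O(n/R')$, we have $0\le g\le1$ on $\T$, $g\le\frac1{32}$ on $\{f\ge t'/16\}$, and $g\ge\frac12$ outside $V(t'/16,R'/n)$. By the Fej\'er--Riesz theorem, $g=|q|^2$ for a polynomial $q$ of degree at most $k$. Suppose that there are more than $2r_n+k$ nodes as in the claim. Then their span contains $x\ne0$ with $\deg(qx)<n$ and $x,qx\in W_n$. We reach the contradiction
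\[
\tfrac12\|x\|_P^2\le\|qx\|_P^2\le2\|qx\|_f^2\le\tfrac1{16}\|x\|_f^2+\tfrac{t'}8\|x\|^2\le\tfrac14\|x\|_P^2 .
\]

\emph{Step 4: iteration over finitely many scales.} Steps 2 and 3 give
\begin{equation}\label{eq:iter}
\mu\big(V(t'/16,R'/n)\big)\ge\mu\big(V(t,R/n)\big)-3r_n/n-O(1/R+1/R').
\end{equation}
For a large integer $N$, put $\rho_i=4N^{-i}$, $\tau_0=1/N$ and
\[
\tau_{i+1}=\tfrac1{16}\,\tau_i\,(\log1/\tau_i)^{-4\Gamma N^2}.
\]
For each fixed $i$ we have $\log1/\tau_i=O(N^2\log N)$. Moreover $V(\tau_0,\rho_0)=\T$. Apply \eqref{eq:iter} with $t=\tau_i$, $n=N^{i+2}$, $R=4N^2$ and $R'=4N$. By induction on $i$,
\[
\lim_{N\to\infty}\mu\big(V(\tau_i,\rho_i)\big)=1\qquad\text{for every fixed }i .
\]

Let $Z'$ be the set of non-isolated zeros of $f$. It has the same measure as $\{f=0\}$, and all derivatives of $f$ vanish on it. Fix $i>3s$ and use \eqref{eq:taylor} with $d=N^3$. For large $N$ it gives $f\le\Lambda e^{-N^3}<\tau_i$ within distance $\rho_i$ of $Z'$. Thus $Z'$ misses $V(\tau_i,\rho_i)$, and $\mu(Z')=0$.
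\end{proof}

We add three comments on the hypotheses.
\begin{description}
\item[A)] The statement of \cite[Theorem 3.5]{FFHMS} assumes only \eqref{S}, while its proof uses an inertia theorem for sparsely vanishing $f$. By Corollary \ref{cor:main}, this property cannot be recovered from \eqref{S}. Our examples do not contradict that statement, since they satisfy \eqref{E} as well.
\item[B)] The circulants in Theorem \ref{thm:smooth} are adapted to the construction. We do not claim that the Strang or the Frobenius optimal preconditioner works for those functions.
\item[C)] Theorem \ref{thm:gevrey} compares several sizes $n$, so it concerns the full sequence. Its proof also uses a symmetric scaling of $T_n[f]$, and does not cover \eqref{S}, or \eqref{E} with nonreal circulants. Corollary \ref{cor:arc} has neither restriction.
\end{description}

\section{Examples}

The results above are asymptotic and involve extremely small eigenvalues, so we illustrate them analytically and report no numerical experiments.

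\begin{example}
Let $f=5$ for $\pi/2\le|\theta|\le\pi$, and $f=a$ for $|\theta|<\pi/2$. The case $a=2$ is tested in \cite{FFHMS}, and for every $a>0$ the Frobenius optimal preconditioner satisfies \eqref{E}. For $a=0$ the matrices $T_n[f]$ are still positive definite, but no circulants satisfy \eqref{S} or \eqref{E}. More precisely, suppose that all but $o(n)$ eigenvalues of $|C_n|^+Y_nT_n[f]$ stay bounded. By Theorem \ref{thm:lower} and \eqref{eq:herm}, at least $n/2-o(n)$ of them then tend to zero.
\end{example}

\begin{example}
Let $Z$ be a symmetric Cantor set with $\mu(Z)=0.99$, and let $f$ be given by Corollary \ref{cor:main}(iii). Let $C_n$ be the Frobenius optimal preconditioner, which is positive definite. By Theorem \ref{thm:AP}, $99\%$ of the eigenvalues of $Y_nT_n[f]$ cluster at $0$. Nevertheless, $|C_n|^{-1}Y_nT_n[f]$ has $n/2+o(n)$ eigenvalues near each of $\pm1$.
\end{example}

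\begin{example}
For the same $Z$, let $(y_i-w_i,y_i+w_i)$ be the complementary arcs. Take $\sigma=\frac12$ and put
\[
f(\theta)=\sum_ie^{-1/w_i}\,\psi_{w_i}(\theta-y_i).
\]
This function is even and nonnegative, and its zero set is $Z$. Since $1/w+(w|l|)^{1/2}\ge|l|^{1/3}$, estimate \eqref{eq:bump} gives $a_l(f)=O(e^{-|l|^{1/3}})$. By Theorem \ref{thm:gevrey}, no real circulants satisfy \eqref{E}. So two nonnegative functions with the same zero set can behave in opposite ways.
\end{example}

\section{Conclusions}

We have determined which zero sets are compatible with the distribution $\pm1$ of the circulant preconditioned matrices $|C_n|^+Y_nT_n[f]$. An interval of zeros is always an obstruction. Every measurable symmetric set that contains no interval up to a null set occurs for some integrable $f\ge0$, already with the two classical preconditioners. For nonnegative even functions and real circulants, the sparse vanishing assumed in \cite{FFHMS} is necessary in every Gevrey class, and it is not necessary under any decay condition $e^{-|l|^{o(1)}}$. For functions that may change sign, no condition $a_l=O(e^{-|l|^\gamma})$ with $\gamma<1$ makes it necessary. All these statements allow $o(n)$ outliers, and they do not by themselves bound iteration counts. We have not characterized the individual functions $f$ that admit \eqref{E}; the last two examples show that such a characterization must involve more than the zero set.

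\end{document}
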